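# Schema Finding from Random Pages for One-Pass Mark-Up Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Pages of data-intensive Web sites are produced by serializing nested tuples into HTML. The schema finding problem asks to recover the nested type and the tuples from the pages alone. Crescenzi and Mecca solved it for prefix mark-up encodings, whose tags expose the structure, and showed that for general encodings a rich set of pages may admit several solutions.

We show that the conditions on the tags can be traded for an assumption on the data. Suppose that nulls and list cardinalities are drawn independently, and that the union-free encoding is *one-pass*: the text preceding a value determines where the value belongs. Then the type, a wrapper and the source dataset can be recovered exactly, with high probability, from random pages.

The running time is polynomial in the size of the page grammar, the root mean square page length, and $\gamma^{-(d+1)}$. Here $\gamma$ is a richness parameter, $d$ is the nesting depth of nullable lists, and bounds on these quantities are given to the algorithm. The dependence on $d$ disappears if the grammar is deterministic or the cardinalities are geometric. For nondeterministic grammars, $\gamma$ can be exponentially small in the number of adjacent optionals.

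## 1 Introduction

A large Web site is usually a view over a database. A script runs some queries, nests the results and surrounds them with tags. A *wrapper* undoes this process. The basic question of unsupervised data extraction is when a wrapper can be found by someone who sees only the pages.

This paper gives an answer that does not depend on the tags being informative. The same pair of tags may delimit every list, optional and attribute of the page.

### 1.1 Background

The question was formalized by Grumbach and Mecca [10] and by Crescenzi and Mecca [7]. In [7] the input is the encoding of a *rich* set of instances, in which every list occurs with two cardinalities, every optional is both null and non-null, and every attribute takes two values. For general encodings this problem is ill posed: a list of values whose observed cardinalities are 2 and 4 may equally be a list of pairs.

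The remedy of [7] is to admit only *prefix* encodings. Every inner node of the type must be enclosed in a pair of matching tags, and a list or optional may share no delimiter symbol with its child. These conditions make a purely syntactic comparison of pages possible. However, the author of a site has no reason to respect them [8].

### 1.2 The Limits of Stochastic Grammar Inference

A large site offers frequencies as well as a rich set, so it is natural to turn to the inference of probabilistic automata. The classical polynomial bounds [6, 19] require any two states to differ noticeably in the probability of some single string. When a page contains many independent choices, every single page is exponentially unlikely, and these bounds become exponential. This is the objection that [7] raises against characteristic samples of minimal length. Nor can the requirement simply be dropped, because general probabilistic automata encode noisy parity functions [13].

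We shall use a property that nested types have and general automata lack. Whatever happens inside a list or an optional, the page afterwards resumes at a fixed place. That place can be recognized from the *expected length of the rest of the page*.

## 2 Overview and Contributions

We use the types and encodings of [7], without the prefix conditions, and draw instances by independent choices. The contributions are as follows.

- We define *one-pass* encodings, those that a wrapper can decode value by value from left to right. They include all deterministic encodings, which in turn include all prefix encodings.
- We give an algorithm that recovers the exact type, wrapper and dataset of every one-pass encoding from a $\gamma$-rich random source (Theorem 1). Its running time is polynomial in the grammar size, the page length and $\gamma^{-(d+1)}$.
- The exponent is an absolute constant, at every nesting depth, in three cases: deterministic encodings, types without nullable lists, and geometric cardinalities. In the first two, cardinalities may follow any laws that meet the richness condition.
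- We examine the hypotheses. Without the one-pass condition the type need not be determined. With disjunction, the problem is as hard as learning sparse noisy parities. The logarithmic number of pages that suffices for prefix encodings is no longer enough.

The result complements that of [7], which needs no independence. Its polynomial has high degree, and we make no claim of practical efficiency.

Sections 3 and 4 formalize the problem, and Section 5 reduces it to the inference of a graph. The algorithm is presented informally in Section 6 and formally in Section 7. Section 8 states the main theorem, which is proved in Appendix A. Section 9 discusses the hypotheses and Section 10 related works.

## 3 Preliminary Definitions

**Types and Encodings.** Types are built from a basic type $U$ by three constructors.

- A *tuple* $[T_1,\dots,T_k]$ has basic, list or optional components, at least one of them not optional.
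- A *list* $\langle T\rangle$ has one or more items of a tuple type $T$.
- An *optional* $(T)?$ is either null or an instance of a basic or list type $T$.

The type $\sigma$ of a page is a tuple type. A *mark-up encoding* assigns two nonempty strings of tags, *start* and *end*, to every node of $\sigma$. An instance of a node is encoded by writing its value, or the encodings of its children, between these delimiters. A null is encoded by the delimiters alone. Values are nonempty strings over an alphabet disjoint from the tags. Our algorithm does not need the tags to be well formed.

**Layouts and Walks.** We replace every value by the token #, and enclose every page between markers ⊢ and ⊣. The pages are then described by a regular expression $E$, the *layout*. In it a leaf appears as *start* # *end*, a list as *start* $(C)^+$ *end*, and an optional as *start* $(C)?$ *end*. Let $n$ bound the length of $E$.

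We call $(C)^+$ and $(C)?$ *brackets*, with *content* $C$. A token of a bracket is *mandatory* in it if it lies in no optional nested in that bracket. The definitions give two facts.

- **(F1)** Every bracket has a mandatory #.
- **(F2)** Every content begins and ends with a token, and every bracket is preceded and followed by a token.

A *walk* moves through $E$ and emits the tokens it meets. At the opening of an optional it *enters* or *skips* the optional. At the closing of a list it *repeats* or *leaves* the list. Skipping and leaving are the *default* choices. Walks from ⊢ to ⊣ correspond bijectively to instances with their values erased.

**Running Example.** Let $c$ stand for `<b></b>`, and let $\sigma_k$ be a tuple of $k$ lists $\langle[U]\rangle$ followed by one attribute. For $x\in\{0,1\}^k$, consider the following layout, enclosed in `<z>` and `</z>`:

$$c\,(c^{l_1}\#c^{r_1})^+c^{m_1}\cdots(c^{l_k}\#c^{r_k})^+c^{m_k}\;c^{l_{k+1}}\#c .$$

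Here $G=3k+4$, $l_i=3(k+1-i)+2$, $r_i=G+x_i-l_i$ and $m_i=4-2x_i$. All these exponents are at least 2, so the strings split into nonempty, well-formed delimiters.

A value of list $i$ is followed by $c^{G+x_i}$ if the list continues, and by $c^{G+1-x_i}$ if it ends. Suppose each list continues with probability $1/2$. A page is then a sequence of fair coin flips, stopped as soon as it contains the complement of $x$ as a subsequence.

## 4 Problem Formalization

### 4.1 One-Pass Encodings

Fix a set $\Lambda$ of tokens containing $\Lambda_0=\{\vdash,\#,\dashv\}$. The occurrences in $E$ of tokens of $\Lambda$ are the *landmarks*, numbered $0,\dots,t$ from left to right. A *route* is a walk that starts just after a landmark and ends with the next landmark it emits. Its *label* is the emitted string. From (F1) we obtain a third fact.

- **(F3)** A route that enters or repeats a bracket ends inside that bracket, and makes no later repetition.

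**Definition 1 (One-Pass Encoding)** *An encoding is* one-pass for $\Lambda$ *if distinct routes from the same landmark have distinct labels. It is* one-pass *if this holds for $\Lambda_0$, and* deterministic *if it holds for the set of all tokens.*

One-pass thus means that the text up to each value determines all choices made so far. The running example is one-pass but not deterministic. Deterministic encodings are one-pass, and their layouts are one-unambiguous [4]. Prefix encodings are deterministic, since the two continuations at a choice begin with different tags.

From now on the encoding is one-pass for $\Lambda$. We cut pages after every token of $\Lambda$, drop the initial ⊢, and treat them as sequences of labels.

An optional is *sealed* if its last landmark lies in no bracket nested in it. Let $d$ bound the length of every chain of nested unsealed optionals. For $\Lambda_0$, the unsealed optionals are the nullable lists. When $\Lambda$ contains all tokens, every optional is sealed by (F2), and we take $d=0$.

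### 4.2 Richness of a Random Source

**Definition 2 (Random Source)** *A* source *assigns a null probability to every optional and a law on the positive integers to every list. An instance is drawn top-down, with a fresh independent choice at every occurrence of a node. Values are arbitrary. The source is* memoryless *if all the list laws are geometric.*

Let $L^2$ bound the expected square of the page length.

A *configuration* $\kappa$ is a landmark together with a *counter* for each list containing it, namely the index of the current item. A prefix of the label sequence determines the configuration reached. By independence, the law of the remaining labels depends only on that configuration. We write $h(\kappa)$ for their expected number.

A configuration is *small* if its counters are at most $d+3$. For memoryless sources, all configurations count as small. Let $p(e)$ be the least probability of the route $e$ in a small configuration at its origin.

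A route is *default* if it makes only default choices. The *weight* of a path of routes is the product of $p(e)$ over its **non-default** routes. The *canonical path* of a landmark $s$ goes from $0$ to $s$, enters exactly the optionals containing $s$, and repeats nothing.

**Definition 3 (Rich Source)** *A source is* $\gamma$-rich *if $p(e)\ge\gamma$ for every route $e$, and every canonical path has weight at least $\gamma$.*

The omission of default routes from the weight is essential. The running example is $1/2$-rich, although its shortest page has probability $2^{-k}$. On the other hand, a single route that crosses many optionals may be very unlikely. Enlarging $\Lambda$, when the encoding allows it, breaks up such routes.

### 4.3 Schema Finding Problem

**Definition 4 (Schema Finding from Random Pages)**

**Input:** *$\Lambda$, the bounds $n,L,d,\gamma$, and independent pages from a $\gamma$-rich source under an encoding that is one-pass for $\Lambda$.*

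**Output:** *the type $\sigma$, a procedure that computes the encoding of every instance, and a wrapper that inverts it.*

The wrapper must be correct on all pages of the layout, however unlikely. We ask for the encoding as a function, because a string of tags can usually be divided into delimiters in several ways.

## 5 Schema Finding as a Graph Inference Problem

The *route graph* has the landmarks as vertices and the labeled routes as edges, with the default routes marked. For $q<t$, let $\pi(q)$ be the end of the default route from $q$. The *default path* of $q$ is $q,\pi(q),\pi^2(q),\dots,t$.

### 5.1 Default Routes

**Lemma 1** *Let $\kappa$ be a configuration at $q<t$.*

*(a) $\pi(q)>q$, and every landmark strictly between them lies in an optional not containing $q$.*

*(b) Every walk from $\kappa$ to $t$ visits $\pi(q)$, and the first visit is always in the same configuration, written $\pi(\kappa)$.*

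*(c) Every non-default route from $q$ ends at a landmark smaller than $\pi(q)$.*

*(d) If $\kappa'$ is reached from $\kappa$ with positive probability before that first visit, then $h(\kappa')\ge h(\pi(\kappa))+1$.*

*Proof.* The default route moves to the right and jumps only over optionals that open after $q$. This gives (a).

A walk departs from this route only by entering or repeating a bracket that the route skips or leaves. Such a bracket closes before $\pi(q)$, which with (F3) gives (c). The only way out of the bracket is through its closing, which puts the walk back on the default route. Hence the walk reaches $\pi(q)$, and does so without repeating any list that contains $\pi(q)$. The counter of such a list is inherited from $\kappa$ if the list contains $q$, and is 1 otherwise. This proves (b).

Every continuation from $\kappa'$ therefore reaches $\pi(\kappa)$, after at least one route. This proves (d). □

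**Lemma 2** *Among the paths from $q$ to $s$ that avoid a landmark $r$, take one with the fewest tokens. It makes at most one repetition and has weight at least $\gamma^2$.*

*Proof.* If all its choices are default, its weight is 1. Otherwise, let the first non-default choice concern the bracket $B$.

The walk never reaches the closing of $B$ afterwards, since the intervening piece could be cut out. For the same reason, it never gets out of an optional entered later. It repeats no list inside $B$, since it would return to a position already visited.

So the walk goes from the beginning of $B$ to $s$, entering exactly the optionals that contain $s$. The routes after the first non-default route thus form a final segment of the canonical path of $s$. □

### 5.2 Telling Landmarks Apart

Fix a landmark $r$. A pair of landmarks is *unlike* if exactly one of them is $r$, or if neither is $r$ and they differ in their sets of outgoing labels or in their default labels. The next lemma relies on the delimiters being nonempty.

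**Lemma 3 (Separation)** *Let $i\ne j$ be smaller than $r$, with $r$ on both their default paths. Some label sequence can be read from both, without passing beyond $r$, and leads to an unlike pair. It has at most $d$ non-default labels, and weight at least $\gamma^2$ from one of $i,j$.*

*Proof.* We read labels from both landmarks and stop at the first unlike pair. Begin with default labels. If no unlike pair appears, the two paths meet, at $r$ at the latest. Let $x<y$ be the last pair before they meet. Then $\pi(x)=\pi(y)$, and the two default labels are equal.

By Lemma 1(a), there is an outermost optional $O$ containing $y$ but not $x$. The default route from $x$ skips $O$. Both default routes pass the position $v$ just after $O$ and coincide from there on. Hence they emit the same string before $v$.

Let $e$ be the route from $x$ whose only non-default choice is to enter $O$. It ends at the first mandatory landmark $f$ of $O$. Since $(x,y)$ is not unlike, some route $e'$ from $y$ has the same label. Let $f'$ be its end.

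*The route $e'$ does not reach $v$.* Otherwise, by (F3), it would get there by default choices. The route from $x$ that skips $O$ and continues like $e'$ would then have the label of $e$, contrary to Definition 1. So the first non-default choice of $e'$ concerns a bracket $B$ nested in $O$, and $f'$ lies in $B$.

*The optional $O$ is unsealed.* If it were sealed, $y$ would be its last landmark, by Lemma 1(a). No choice would then lie between $y$ and $v$.

*We have $f'\ne f$.* Suppose $f'=f$. Since $f$ is mandatory in $O$, the bracket $B$ is a list lying in no optional nested in $O$, and repeating $B$ is the only non-default choice of $e'$.

Let $\|O\|$ and $\|B\|$ count the tokens in default traversals of the two contents. Follow $e$ and then default routes up to $\pi(x)$. This emits $\|O\|$ more tokens than the default route from $x$. Doing the same with $e'$ emits $\|B\|$ more tokens than the default route from $y$. The two emitted strings are equal, so $\|O\|=\|B\|$. But the default traversal of $O$ includes that of $B$ and, by (F2), at least one further token. This is a contradiction.

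Now read the label of $e$, followed by default labels. If no unlike pair appears, the two paths reach $r$ at the same step, and hence reach $\pi(x)$ at the same step. So the last pair $(x',y')$ before they meet lies in $O$, with $x'$ on the path from $f$.

The landmark $x'$ is mandatory in $O$, so every optional containing $x'$ contains $y'$. Lemma 1(a) therefore excludes $y'<x'$. Thus $x'<y'$, and the argument can be repeated on the same side, with an optional that is maximal among those nested in $O$.

Each iteration enters a deeper unsealed optional, so there are at most $d$ iterations. On the side of $x$, the first non-default route has $p(e)\ge\gamma$. The later ones all lie on the canonical path of the landmark at which the last one ends. The weight is therefore at least $\gamma^2$. □

### 5.3 Recovering the Type

**Proposition 1** *From the route graph, given up to renaming of its vertices, the output of Definition 4 can be computed in polynomial time.*

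*Proof.* Call a route *backward* if it repeats a list, and *forward* otherwise. The *span* of a bracket is the interval of landmarks it contains.

*Order.* A route from $i$ to $j$ is backward if and only if some landmark on the default path of $j$ lies on every path from $0$ to $i$. Indeed, for a backward route the first mandatory landmark $a$ of the repeated list satisfies $j\le a\le i$ and has both properties. For a forward route, the default path of $j$ stays above $i$, so the canonical path of $i$ avoids it.

We can therefore recognize the forward routes. They increase the landmark, and they include a route from each $i<t$ to $i+1$. Their unique topological order is the order of the landmarks.

*Optionals.* Call a nonempty interval $[i+1,j-1]$ *jumped* if there is a forward route from $i$ to $j$. Every span of an optional is jumped, and every jumped interval is a disjoint union of such spans. By (F1), the span of an optional is not a union of smaller ones. Hence the spans of optionals are exactly the jumped intervals that cannot be partitioned into two or more jumped intervals. Again by (F1), a span belongs to at most one optional, and that optional encloses all lists with the same span.

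*Lists.* Consider a list with span $[a,b]$ and landmarks $i,j$ in it. The list contributes at most one backward route from $i$ to $j$. It does so exactly when each of $(i,b]$ and $[a,j)$ is a union, possibly empty, of spans of optionals. This condition can now be tested. It implies $j\le i$, and it holds for $(i,j)=(b,a)$.

Process the intervals by decreasing length. The number of lists with span $[a,b]$ is the number of backward routes from $b$ to $a$, minus those contributed by lists with larger spans. Parallel backward routes belong to nested lists, and by (F2) the outer list has the longer label. So we also learn which list each route repeats.

The nesting of the brackets over the landmarks # is the type $\sigma$. The endpoints of a route, together with the list it repeats if any, determine all its choices. Following the graph therefore translates pages into instances and instances into pages. □

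## 6 The Skipping Technique

**Discovering Default Routes.** Split the pages of the running example according to the label that follows the first value. In one group the first list has ended, and in the other it continues. The first group has, on average, two fewer labels to come. This reveals $x_1$.

By Lemma 1, the same test works in general. If we can point at places in the pages that share a configuration, then the default label is the one followed by the shortest expected remainder, with a margin of 1.

**Skipping.** We cannot advance by keeping only the pages that take the default route, since almost none would survive. Instead, we advance nearly every page to its next visit to $\pi(q)$. By Lemma 1(b), the page then behaves as if it had taken the default route. Typical pages can thus stand in for the minimal pages that a traditional characteristic sample would require.

To do this we need an automaton, a *skipper*, that parses the intervening text. Learning one is the main difficulty. A repetition may look like the entry into a new optional list, and the two may have the same expected length. Comparing them recursively can double the work at every level of nesting.

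**Working with Unverified Skippers.** The algorithm never verifies a skipper. It keeps a pool of candidates, many of them wrong, and relies on three observations.

1. If a correct skipper and a wrong one often disagree, the expected remainder at the earlier stop tells them apart. Keeping only the pages on which all surviving candidates agree loses little probability and introduces no error.
2. The expected page length serves as a budget. It keeps the exploration polynomial even where no correct skipper is available.
3. A skipper that stops at landmark $r$ can be learned using only skippers that stop before $r$. So every round extends the correct part of the pool.

## 7 The Algorithm

### 7.1 Preliminary Definitions

The algorithm has a general variant, with $\theta=\gamma^{d+4}/4$, and a memoryless variant, with $\theta=\gamma^6/4$. In both, let

$$N=\lceil 2(L+1)/\theta\rceil,\qquad \eta=\frac{\gamma\theta}{100\,nN^2}.$$

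A *probe* $\rho$ is a prefix-free set of label sequences. It *fires* on a page that has a prefix in $\rho$. Let $m(\rho)$ be the probability of firing, and $g(\rho)$ the conditional expected number of labels after that prefix. Concatenations of probes are probes.

For each probe it uses, the algorithm computes estimates $\hat m,\hat g$ from fresh pages. They are required to satisfy the following.

- **(Est)** If $m\ge\eta$, then $|\hat m/m-1|\le\eta$ and $|\hat g-g|\le\eta$. If $m<\eta$, then $\hat m\le2\eta$.

An initial sample provides the set $\Gamma$ of all labels.

A *skipper* is a partial deterministic automaton over $\Gamma$, with a sink that has no outgoing transitions. It *stops on* $u$ if it enters the sink at the last label of $u$. It is *exact for* $q$ if, along every walk from $q$, it stops precisely at the first visit to $\pi(q)$.

### 7.2 Operator *select*

This operator receives a pool $P$, a probe $\rho$, and an estimate $H$ of the expected remainder at the intended stop.

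```
select(P, ρ, H)
  for every ordered pair (S, S') of distinct skippers in P
    ρ' := ρ·{u : S stops on u, and S' stops on no prefix of u,
                 u included}
    if m̂(ρ') ≥ 3η
      if ĝ(ρ') > H + 1/2 then mark S else mark S'
  if no skipper is unmarked, return the empty set
  return {u : every unmarked skipper stops on u}
```

### 7.3 Operator *explore*

This operator builds a tree whose nodes carry a probe, a weight and a budget. *Side* children follow non-default routes. The *main* child stands for the default route.

```
explore(P)
  create the root ({ε}, 1, ĝ({ε}))
  while there is an unexamined node (ρ, w, b) with w ≥ θ, examine it:
    p̂[a] := m̂(ρa)/m̂(ρ) for a in Γ        (0 if m̂(ρ) = 0)
    A := {a : p̂[a] ≥ γ/2};  if A is empty, continue
    a0 := a label of A minimizing ĝ(ρa)
    b[a] := ĝ(ρa) − ĝ(ρa0) for a in A
    b' := b − 1 − Σ_{a in A} p̂[a]·b[a];  if b' < −1/2, continue
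    declare the node expanded, with labels A and default label a0
    for a in A other than a0
      create the side child (ρa, w·p̂[a], b[a])
    if b' > 1/2
      create the main child (ρ·select(P, ρ, ĝ(ρa0)), w, b')
```

### 7.4 Operator *fold*

The *region* of an expanded node consists of that node, called its *top*, and the subtrees of its side children. The whole tree also counts as a region, with the root as top.

Within a region, an expanded node $\nu$ has a *successor* under each of its labels. For a non-default label, it is the corresponding side child. For the default label, it is the first of the following that exists:

1. the main child of $\nu$, if that child belongs to the region;
2. the default successor of the nearest ancestor in the region from which the path to $\nu$ takes a side child;
3. the sink.

Two nodes are in *conflict* if reading a common label sequence from them, through expanded nodes, leads to a pair such that

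- (i) exactly one member is the sink; or
- (ii) both are expanded and differ in their labels or in their default label.

The general variant tries only sequences with at most $d$ non-default labels. The memoryless variant tries all sequences, and also reports a conflict when

- (iii) both are expanded and their estimates $\hat p[a]$ of some label differ by a factor greater than $1+7\eta$.

Both tests are reachability computations on pairs of nodes.

```
fold(region)
  R := {top};  dist(top) := 0
  while some ν in R has a label a with no transition yet
    choose such a pair minimizing dist(ν) + |a|
    ν' := successor of ν under a
    if ν' is the sink, direct (ν, a) to the sink
    else if ν' is not expanded, fail
    else if some member of R is not in conflict with ν',
      direct (ν, a) to that member
    else add ν' to R; dist(ν') := dist(ν) + |a|; direct (ν, a) to ν'
  return the automaton on R and the sink, with default labels marked
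```

### 7.5 Algorithm *infer*

```
infer
  P := empty set
  repeat n times
    T := explore(P)
    for every expanded node of T
      add to P the fold of its region, unless it fails
  fold the whole of the last tree T and apply Proposition 1
```

## 8 Correctness and Complexity

**Theorem 1 (Correctness and Complexity)** *Let the encoding be one-pass for $\Lambda$ and the source be $\gamma$-rich, with the bounds of Definition 4 given. With probability at least $1-\delta$, algorithm* infer *solves the schema finding problem, using time and a number of pages polynomial in*

$$n,\quad L,\quad \gamma^{-(d+1)},\quad \log(1/\delta).$$

*For memoryless sources, the memoryless variant does so with $1/\gamma$ in place of $\gamma^{-(d+1)}$.*

The proof is in Appendix A. For deterministic encodings, richness can be stated directly on the data.

**Corollary 1** *Consider a deterministic encoding of a type of any depth, and a source with the following properties.*

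- *Every optional is null with probability at least $\gamma$.*
- *For every attribute, the non-null probabilities of the optionals around it have product at least $\gamma$.*
- *Every list has cardinality 1, 2, 3, and more than 3, each with probability at least $\gamma$.*

*Then schema finding takes time polynomial in $n$, $L$, $1/\gamma$ and $\log(1/\delta)$.*

*Proof.* Let $\Lambda$ contain all tokens, so that $d=0$. By (F2), each route makes at most one choice. The three properties then imply Definition 3. □

**Corollary 2** *For a type without nullable lists, schema finding from a $\gamma$-rich source takes time polynomial in $n$, $L$, $1/\gamma$ and $\log(1/\delta)$, for every one-pass encoding.*

*Proof.* Take $\Lambda=\Lambda_0$ and $d=0$. □

## 9 The Role of the Hypotheses

Some assumption on the data is necessary, since the two encodings in the counterexample of [7, Section 4.4] are both deterministic. The one-pass condition cannot be weakened to injectivity either.

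**Proposition 2** *There are injective encodings of two different types, with $1/2$-rich memoryless sources, that produce the same distribution of pages.*

*Proof.* Encode $[\langle[U]\rangle,U]$ and $[U,\langle[U]\rangle]$, inside `<z>` and `</z>`, by

$$c\,(c^2\#c^2)^+c\;\,c\#c^3\qquad\text{and}\qquad c^3\#c\;\,c\,(c^2\#c^2)^+c .$$

With cardinality $j$, both give $c^3\#(c^4\#)^jc^3$. Let $j$ be geometric with parameter $1/2$, and let all values be independent with a common law. □

In the running example, $O(\log k)$ pages show two cardinalities for every list with high probability. Many more are needed to find the encoding.

**Proposition 3** *Any algorithm that solves the running example with probability at least $1/2$ for every $x$ needs $\Omega(k/\log k)$ pages.*

*Proof.* Let $x$ be uniform, and let the values be independent of everything else. The structure of a page is determined by an infinite sequence of flips, independent of $x$, and a stopping time of mean $2k$. The entropy of that time is at most $\log_2(2ek)$. So $M$ pages carry at most $M\log_2(2ek)$ bits about $x$. The encoding determines $x$, and Fano's inequality requires at least $k/2-1$ bits. □

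Finally, allow *variant* nodes, with layout *start* $(C_0\mid C_1)$ *end*, which choose independently between two tuple types. The following adapts a reduction of [13].

**Proposition 4** *Consider deterministic layouts with variants, in which every branch is used with probability at least $1/n$. Suppose a polynomial algorithm finds, from random pages, a deterministic layout with probabilities whose page distribution is within total variation $1/60$ of the true one. Then parities of $\lceil\log_2k\rceil$ out of $k$ uniform bits can be learned in polynomial time under noise rate $1/3$.*

*Proof.* Let $S$ be the set of relevant bits. Let $D_0$ and $D_1$ be $c\#c$ preceded by `<a></a>` and by `<i></i>`, respectively. For $i\le k$ and $b\in\{0,1\}$, put

$$F_{i,b}=\begin{cases}c\,(D_0c\mid D_1c)\,c\;F_{i+1,b}&i\notin S,\\ c\,(D_0c^2F_{i+1,b}\,c\mid D_1c^2F_{i+1,1-b}\,c)\,c&i\in S,\end{cases}$$

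with fair choices. Let $F_{k+1,b}=c\,(D_0c\mid D_1c)\,c$, choosing $D_b$ with probability $2/3$.

The layout $F_{1,0}$, enclosed in `<z>` and `</z>`, has length between $6k$ and $O(k^2)$. Each branch is used with probability at least $1/(6k)$. A page consists of the blocks $cD_{z_i}c^2$ for $i=1,\dots,k+1$, followed by $c^{2|S|}$. Here $z_1,\dots,z_k$ are uniform and $z_{k+1}$ is their noisy parity on $S$. So noisy examples can be turned into pages without knowing $S$.

Predict the value of $z_{k+1}$ that is likelier under the learned distribution. Each input on which the parity is mispredicted contributes at least $2^{-k}/6$ to the total variation. Hence the predictor errs on at most a tenth of the inputs. Comparing its predictions on random pairs of inputs that differ only in bit $i$ decides whether $i\in S$. □

No polynomial algorithm is known for this parity problem.

We leave two questions open. The first is whether $d$ can be removed from the exponent for arbitrary list laws. The second is whether Definition 3 can be weakened so that long sequences of adjacent optionals are also handled in polynomial time under nondeterministic encodings.

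## 10 Related Works

The closest work is [7], which extends [10] and supplies our types, encodings and problem. Arasu and Garcia-Molina [2] infer templates from token counts, relying on tokens whose roles can be told apart. Crescenzi and Merialdo [8] extend RoadRunner to pages that violate its conditions. Yang, Ramakrishnan and Kifer [20] prove NP-completeness results for schema inference from given pages with nullable attributes. We know of no earlier exact recovery guarantee for all one-pass encodings, or for all deterministic ones.

Bex et al. [3] show that deterministic regular expressions cannot be identified in the limit from positive data, and study expressions with few occurrences of each symbol. Our layouts have no such bound, but are union-free.

For probabilistic automata, the bounds of [6, 19] depend on a distinguishability parameter that is at most $2^{-(k-1)}$ in the running example. Spectral methods [11] depend on singular values. The algorithms of [15, 16] can request samples conditioned on a chosen prefix. The skipping technique obtains a restricted form of such access from ordinary samples.

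Angluin et al. [1] learn subsequence automata from uniform labeled strings, fixing one letter at a time by a statistical test, and Chen [5] treats further distributions. Our running example is such an automaton. The problem of telling a repetition from a nested optional does not arise there.

Several ingredients are classical. Word length is used as an additive invariant of simple grammars in [14], and Lemma 1(b) says that $\pi(q)$ is a post-dominator in the sense of flow analysis. Our estimates are statistical queries [12]. Operator *select* combines pairwise elimination [9] with answering only when all remaining hypotheses agree [18]. Operator *fold* merges states in order of shortest access, as in [17].

## A Proof of the Correctness Theorem

Until the last step, assume that (Est) always holds and that $\Gamma$ is complete. We first bound the exploration, whatever the pool contains.

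**Lemma 4** *Every call of* explore *expands at most $N$ nodes. Hence the pool never has more than $nN$ members.*

*Proof.* All budgets are nonnegative. Let $(\rho,w,b)$ be an expanded node. By the definition of $b'$,

$$wb=w+\sum_{a\ne a_0}w\,\hat p[a]\,b[a]+wb'.$$

Either $b'$ is the budget of the main child, or there is no main child and $b'\ge-1/2$. In both cases, the product of weight and budget exceeds the sum of the same products over the children by at least $w/2\ge\theta/2$.

Sum this inequality over the nodes expanded up to any moment. Their number is at most $2\hat g(\{\epsilon\})/\theta\le N$. □

A probe is *pure for* $\kappa$ if the configuration is $\kappa$ whenever the probe fires.

**Lemma 5** *Let $\rho$ be pure for a configuration $\kappa$ at $q$, let $|H-h(\pi(\kappa))|\le\eta$, and let $P$ contain a skipper $S^*$ exact for $q$. Then $\rho\cdot\mathrm{select}(P,\rho,H)$ is pure for $\pi(\kappa)$, and fires with probability at least $m(\rho)-8\eta|P|$.*

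*Proof.* A pair causes a mark only if $\hat m(\rho')\ge3\eta$. In that case $m(\rho')\ge\eta$, so $\hat g(\rho')$ is accurate within $\eta$.

If $S=S^*$, then $g(\rho')=h(\pi(\kappa))$, so $S'$ is marked. If $S'=S^*$, then $\rho'$ fires strictly before the first visit to $\pi(q)$. Lemma 1(d) gives $g(\rho')\ge h(\pi(\kappa))+1$, so $S$ is marked. Thus $S^*$ is never marked, and purity follows from Lemma 1(b).

A page is lost only if some unmarked $S$ fails to stop together with $S^*$. Then the probe of $(S,S^*)$ or that of $(S^*,S)$ fires. Neither pair caused a mark, so both probes have $\hat m<3\eta$, and hence $m\le4\eta$. A union bound completes the proof. □

We now describe the tree that *explore* ought to build. A node of the *ideal tree* is a pair $(\kappa,\xi)$ of a configuration and an *exit* configuration.

- The root consists of the configurations at $0$ and at $t$.
- For each non-default label $a$ there is a side child $(\kappa a,\pi(\kappa))$, where $\kappa a$ is the configuration reached by $a$.
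- If $\pi(\kappa)\ne\xi$, there is a main child $(\pi(\kappa),\xi)$.

Lemma 1 gives two invariants, by induction. The landmark of $\kappa$ is smaller than that of $\xi$. Every walk from $\kappa$ to $t$ visits the landmark of $\xi$, for the first time in configuration $\xi$. In particular, $h(\kappa)-h(\xi)\ge1$.

The *true weight* $\omega$ of a node is the product of the probabilities of the routes to side children on its path from the root. A node is *covered* if two conditions hold:

- its configuration and those of its ancestors are small;
- the pool has an exact skipper for the landmark of every ancestor at which that path takes the main child.

**Lemma 6** *Let $\nu=(\kappa,\xi)$ be covered, and let all its proper ancestors be expanded. Then* explore *creates $\nu$. Its probe $\rho$ is pure for $\kappa$, with $m(\rho)\ge\omega/2$, and its weight $w$ is within a factor 2 of $\omega$.*

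*If moreover $w\ge\theta$, then $\nu$ is expanded with the correct labels, default label and children, and every $\hat p[a]$ with $a\in A$ has relative error at most $3\eta$.*

*Proof.* We use induction on the depth $j$ of $\nu$, which is at most $N$ by Lemma 4. We prove in addition that

$$m(\rho)\ge\omega\Big(1-\frac1{2N}\Big)^j,\qquad \big|b-(h(\kappa)-h(\xi))\big|\le2\eta+10\eta Nj .$$

The root satisfies both inequalities.

*The probe and the weight.* An expanded ancestor has $w\ge\theta$, hence $\omega\ge\theta/2$ and $m\ge\theta/4$. Passing to a side child preserves purity and multiplies $m$ and $\omega$ by the same probability. Passing to a main child preserves purity by Lemma 5. It loses probability at most $8\eta nN$, which is less than a fraction $1/(2N)$ of $\theta/4$. This gives the bound on $m(\rho)$. The ratio $w/\omega$ lies between $(1-3\eta)^N$ and $(1+3\eta)^N$, and so between $1/2$ and 2.

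*The labels.* Suppose $w\ge\theta$, so that $m(\rho)\ge\theta/4$. A true label $a$ has probability $p_a\ge\gamma$ in $\kappa$, so $m(\rho a)\ge\gamma\theta/4\ge\eta$. Thus $\hat p[a]$ has relative error at most $3\eta$, and $\hat g(\rho a)$ is within $\eta$ of $h(\kappa a)$. Any other label has $\hat p[a]\le9\eta/\theta<\gamma/2$. So $A$ is correct. By Lemma 1(c,d), $a_0$ is the default label.

*The budgets.* Put $\beta_a=h(\kappa a)-h(\pi(\kappa))$. Then $|b[a]-\beta_a|\le2\eta$, which is the budget bound for the side children. Conditioning on the first route gives

$$h(\kappa)-h(\pi(\kappa))=1+\sum_ap_a\beta_a .$$

Since $m(\rho)h(\kappa)\le L$, we have $h(\kappa)\le4L/\theta\le2N$. Therefore

$$\Big|\sum_a\hat p[a]\,b[a]-\sum_ap_a\beta_a\Big|\le6\eta N+2\eta(1+3\eta)\le10\eta N .$$

So $b'$ approximates $h(\pi(\kappa))-h(\xi)$ within $2\eta+10\eta N(j+1)<1/2$. This is the budget bound for the main child. The approximated quantity is 0 if $\pi(\kappa)=\xi$, and at least 1 otherwise. Hence $\nu$ is expanded, and it receives a main child exactly when it should. □

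True weights do not increase from the root downwards. It follows that every covered node with $\omega\ge2\theta$ is expanded.

The canonical path of a landmark $q<t$ defines a *canonical node* of the ideal tree. To see this, note that a non-default route from $s$ on this path enters an optional containing $q$, so that $q<\pi(s)$. All exits along the path thus lie beyond $q$, and the required main children exist. The canonical node has true weight at least $\gamma$, and all counters on the way to it equal 1.

**Lemma 7** *Consider either the region of the canonical node of $q$, with $r=\pi(q)$, or the whole tree, with $q=0$ and $r=t$. Suppose the pool has an exact skipper for every $s$ with $\pi(s)<r$. Then the top is expanded, and* fold *returns the part of the route graph reachable from $q$ up to the first visit to $r$, with $r$ as its sink.*

*Proof.* The nodes of the region and their ancestors all have landmarks smaller than $r$. A main child among them has landmark $\pi(s)<r$, where $s$ is the landmark of its parent. So all the skippers needed for covering are available. In particular, the top is covered and expanded.

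Read a label sequence $u$ from the top by following successors in the ideal tree. Induction on $u$, using the exit invariants, gives three facts.

1. The node reached has the configuration to which $u$ leads. The sink is reached exactly at the first visit to $r$.
2. The true weight of that node is at least $\gamma$ times the product of the probabilities of the non-default routes of $u$. Indeed, a default successor has the true weight of the current node or of one of its ancestors.
3. Each of its ancestors is an ancestor of the top or was visited while reading $u$. So the node is covered if $u$ makes at most $d+2$ repetitions, and it is always covered in the memoryless variant.

Call a node *near* if it is reached by a path as in Lemma 2, followed by at most one further route. Such a path makes at most two repetitions, and the node has true weight at least $\gamma^4$. Near nodes are therefore covered and expanded.

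**Claim.** *Two near nodes are in conflict if and only if their landmarks differ.*

In the general variant, a tested sequence adds at most $d$ repetitions and keeps both true weights at least $\gamma^{d+4}=4\theta$. Every node met is covered and correctly expanded. Equal landmarks therefore cause no conflict. Different landmarks cause one, by Lemma 3.

In the memoryless variant, every node of the region is covered, so every expanded node is correct by Lemma 6. Equal landmarks have equal route probabilities, and their estimates differ by a factor at most $(1+3\eta)/(1-3\eta)\le1+7\eta$. They cause no conflict.

For different landmarks, follow the sequence given by Lemma 3, which has at most $n$ non-default labels. On one side, the true weight stays at least $\gamma^6$. As long as no conflict of kind (iii) has appeared, corresponding route probabilities differ by a factor at most $(1+7\eta)^2$. Since $(1+7\eta)^{2n}\le2$, the true weight on the other side stays at least $\gamma^6/2=2\theta$. Both sides thus remain at expanded nodes until a conflict of kind (iii) appears or the unlike pair is reached. This proves the claim.

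Now argue by induction on the steps of *fold*. Suppose that so far it has acted like Dijkstra's algorithm on the route graph, with source $q$, label lengths as costs, and no routes out of $r$. Then every member of $R$ was reached by a shortest path avoiding $r$. So the members of $R$ are near, and the next node $\nu'$ is near or is the sink. By the claim, *fold* recognizes correctly whether the landmark of $\nu'$ has been reached before. The next step therefore also agrees with Dijkstra's algorithm, and its transition has the correct target. □

*Proof of Theorem 1.* We claim that after round $k$ the pool has an exact skipper for every $q$ with $\pi(q)\le k$. This is vacuous for $k=0$, and Lemma 7 gives the inductive step. Since $t<n$, Lemma 7 applies to the whole tree of the last round and yields the route graph. Proposition 1 then gives the output.

There are at most $1/\gamma$ routes from each landmark, so $|\Gamma|\le n/\gamma$. By Lemma 4, each tree has at most $1+N|\Gamma|$ nodes. Every probe is a concatenation of at most $N+1$ factors, each evaluated by reading one label or by running the pool. The number of estimates, the work per page and the cost of all folds are therefore polynomial.

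It remains to justify the two standing assumptions. By Lemma 1(b), a page reaches the configuration at the end of a canonical path with probability at least the weight of that path. Every route is thus used with probability at least $\gamma^2$. So $O(\gamma^{-2}\log(n/(\gamma\delta)))$ pages give all of $\Gamma$ with probability at least $1-\delta/2$.

For (Est), it suffices to estimate $m$ and $mg$ within $\eta^3/(8L)$ and take their ratio. Both are expectations of variables with second moment at most $L^2$. The median of independent sample means achieves this accuracy with polynomially many pages, with a logarithmic dependence on the inverse failure probability. Batches whose total length exceeds $100L$ per page may be abandoned and counted as failed, since by Markov's inequality each has probability at most $1/100$. A union bound gives (Est) for all probes with probability at least $1-\delta/2$.

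Finally, $N$ and $1/\eta$ are polynomial in $n$, $L$ and $1/\theta$. The two choices of $\theta$ give the two stated bounds. □
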